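# Online Learning and Control with Increasing Permanence – From Long Runs Back to No-Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction errors of a no-regret learner on a realisable problem vanish *with increasing permanence*: they stay small for arbitrarily long runs. We ask how long the runs must be for this implication to be reversible. Suppose that, on a time-invariant class of time series, randomised learners can secure an expected run of $P(T)$ accurate predictions within $T$ rounds. We prove that this always yields a learner with vanishing error rate if and only if $\sum_T P(T)/T^2=\infty$. For concave $P$ with $\sqrt T\le P(T)\le\gamma T$ at large $T$, where $\gamma<1/3$, we determine the best implied error bound up to a constant factor. Runs of length $cT/\log_2T$ are worth $\Theta(n/\log^c n)$ errors in $n$ rounds, and runs of length $T/4$ are worth $\Theta(\sqrt n)$. For runs of length $cT$ with $c>1/3$, the bound becomes polylogarithmic. The same series test holds for individual stationary ergodic processes. The threshold drops to $\log_2T$ in online regression with arbitrary inputs, and rises to $T$ in closed-loop control.

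## 1 Introduction

A learner can be judged by how seldom it is wrong, or by how long it can remain right. Learning theory mostly uses the first criterion. The second matters in control, where a stable loop needs an uninterrupted spell of good predictions in order to settle.

Calliess [1] formalised the second criterion as convergence with *increasing permanence (i.p.)*. He showed that no-regret learning of a realisable model achieves it, and derived guarantees for an adaptive controller. He also suggested that i.p. convergence can be easier to obtain than the usual objectives, while cautioning that it may be a weak assurance. This leads to our question: *how much permanence can one demand before the problem becomes as hard as no-regret learning?* As in the realisable setting of [1], the comparator has zero loss, so no-regret means vanishing average loss.

One might expect that runs must occupy almost the whole horizon. A run of length $T/\log T$ covers a vanishing fraction of $T$ rounds. Its position is not announced, and the learner may be wrong everywhere else. Restarting such a learner for ever longer horizons guarantees only an error rate that tends to one.

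Nevertheless, for time-invariant prediction problems, runs of this length can always be converted into a vanishing error rate. Runs of length $T/(\log T)^{1.01}$ cannot: they are available on problems where no learner does appreciably better than tossing a coin. Our main result, Thm. 3, gives the exact dividing line and sharp error bounds beyond it. Two shorter arguments show that the answer depends on how the inputs arise.

| Setting | Permanence that guarantees a vanishing error rate is attainable |
|---|---|
| Regression with arbitrary inputs | $P(T)>\log_2T+1$ for one $T$ (sharp up to an additive constant) |
| Time series | $\sum_T P(T)/T^2=\infty$ (necessary and sufficient) |
| Closed-loop tracking | $\limsup_T P(T)/T=1$ (necessary and sufficient) |

Sec. 2 introduces rates of permanence and states the combinatorial results. Sec. 3 applies them to prediction, and Sec. 4 treats control. The longer derivations are in the supplementary material.

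## 2 Rates of Permanence

Fix an accuracy $\epsilon\ge0$. Round $t$ is an *error* if the prediction $\hat y_t$ and the outcome $y_t$ satisfy $|\hat y_t-y_t|>\epsilon$. A *window* is a finite, possibly empty, set of consecutive positive integers. We write $E_n$ for the number of errors in $[1,n]$, and $R_T$ for the length of the longest error-free window in $[1,T]$.

The prediction errors vanish with increasing permanence, in the sense of [1], exactly when $R_T\to\infty$ for every $\epsilon>0$. We measure the speed of this divergence by a *profile*, that is, a nondecreasing function $P:[0,\infty)\to[0,\infty)$ with $P(T)\le T$. The decisive condition will be

$$\sum_{T=1}^\infty\frac{P(T)}{T^2}=\infty.\tag{1}$$

**Definition 1.** A profile is *regular* if it is concave, $P(u)\le\gamma u$ for all $u$ and some $\gamma<1/3$, and $P(u)\ge\sqrt u$ for large $u$. In that case, define $G(u)\ge0$ and lengths $\ell_j$ by

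$$G(u)=P\bigl(u+2G(u)\bigr),\qquad \ell_0=1,\qquad \ell_{j+1}=2\ell_j+G(\ell_{j+1}).$$

Let $\Psi_P$ be the piecewise linear function with $\Psi_P(0)=0$ and $\Psi_P(\ell_j)=2^j$.

These equations have unique solutions (Sec. 6.1). Up to a constant factor, $\Psi_P(n)$ counts the pieces of a Cantor construction that starts from length $n$, removes a central gap $G(u)$ from each piece of length $u$, and stops at unit length.

**Example 1.** For $P(T)=cT$ with $0<c<1/3$, we have $G(u)=cu/(1-2c)$. Hence

$$\Psi_P(n)=\Theta\bigl(n^{\alpha(c)}\bigr),\qquad \alpha(c)=\frac{\ln2}{\ln\frac{2-4c}{1-3c}}.$$

In particular, $\alpha(1/5)=\ln2/\ln3$ and $\alpha(1/4)=1/2$.

**Example 2.** Let $P(T)=cT/\log_2T$ for large $T$, extended linearly to the origin. Then $G(u)/u=c/\log_2u+O(\log^{-2}u)$, and

$$\ell_j=2^j\prod_{i=1}^j\bigl(1-G(\ell_i)/\ell_i\bigr)^{-1}.$$

Since $\ell_i\ge2^i$, this first gives $\log_2\ell_j=j+O(\log j)$. Substituting back gives $G(\ell_i)/\ell_i=c/i+O(i^{-2}\log i)$. Thus $\ell_j=\Theta(2^jj^c)$ and $\Psi_P(n)=\Theta(n/\log^cn)$.

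### 2.1 Error sets with quiet periods at every scale

**Definition 2.** A set $U\subset\mathbb N$ is *$P$-porous*, with constants $K$ and $T_0$, if every window of length $T\ge T_0$ contains a window of length $\lfloor P(T)\rfloor$ holding at most $K\ln T$ elements of $U$. We call the smaller window *quiet*.

**Theorem 1.** *If (1) holds, then $|U\cap[1,n]|=o(n)$, uniformly over all $P$-porous sets with given constants.*

*Proof.* Let $\rho_j$ be the supremum of $|U\cap J|/|J|$ over these sets and all windows $J$ of length at least $3^j$. Then $\rho_j$ decreases to a limit $\rho$.

Let $T=3^j\ge T_0$. A window of length at least $3T$ can be cut into windows $J$ with $3T\le|J|<6T$. The second block of $T$ rounds in such a $J$ contains a quiet window. Removing that quiet window leaves two windows of length at least $T$. Therefore

$$\rho_{j+1}\le\rho_j-\rho_j\frac{\lfloor P(3^j)\rfloor}{6\cdot3^j}+\frac{Kj\ln3}{3^{j+1}}.$$

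Summing over $j$ shows that either $\rho=0$ or $\sum_jP(3^j)/3^j<\infty$. The latter contradicts (1), because $\sum_{3^{j-1}<T\le3^j}P(T)/T^2\le P(3^j)/3^{j-1}$. ∎

**Theorem 2.** *Let $U$ be $P$-porous. If $P$ is regular, then $|U\cap[1,n]|=O(\Psi_P(n))$. If $P(T)=cT$ with $c>1/3$, then $|U\cap[1,n]|=O(\log^3n)$. The implied constants depend only on $P$, $K$ and $T_0$.*

Thm. 1 and the first bound of Thm. 2 cannot be improved, even for $K=0$.

**Lemma 1.** *In each of the following cases, there is a set $V\subset\mathbb N$ of the stated size such that every window of sufficiently large length $T$ contains at least $P(T)$ consecutive integers outside $V$.*

*(a) If (1) fails and $\eta>0$, we can have $|V\cap[1,n]|\ge(1-\eta)n$ for all $n$.*

*(b) If $P$ is regular, we can have $|V\cap[1,n]|\ge\Psi_P(n)/4$ for all $n$.*

## 3 Permanence in Online Prediction

### 3.1 Background: mistake bounds, tracking and porosity

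Optimal cumulative errors in realisable online learning are described by Littlestone's dimension [2] and its real-valued extension [3]. In sequence prediction, average performance has been related to fractal dimension [4], to the structure of classes of processes [5], and recently to measures of string complexity [6]. These results concern cumulative or average loss. The pigeonhole bound $R_T\ge(T-E_T)/(E_T+1)$ turns a mistake bound into a run, which is the direction studied in [1]. We know of no earlier result deriving mistake bounds from guaranteed run lengths.

We borrow from two sources. First, the aggregation rule below is weighted majority with a floor on the weights [7], in the style of fixed share [8]. Using restarted copies of an algorithm as experts is standard in adaptive regret [9, 10].

Second, it is classical that sets with holes at all scales are small, with Cantor sets as extremal examples [11, 12]. Nieminen [13] treats holes whose relative size varies with the scale, and [14] is a survey. For $K=0$, the results of Sec. 2.1 are discrete relatives of those estimates. Our application requires exceptions inside every hole, and Thm. 2 shows that all of them together cost only a constant factor.

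### 3.2 Application to time-series prediction

In round $t$, a learner sees an input $x_t\in\mathcal X$, predicts $\hat y_t\in\mathbb R$, and is shown $y_t\in\mathbb R$. Its predictions may depend measurably on a random seed. The sequence $(x_t,y_t)_{t\ge1}$ is fixed before the seed is drawn.

A class $\mathcal S$ of such sequences is *time-invariant* if deleting the first term of a member leaves a member. For example, $\mathcal S$ may consist of the observations generated by a family of autonomous dynamical systems from all initial states.

**Definition 3.** The class $\mathcal S$ is *learnable with permanence $P$* if, for every sufficiently large $T$, some learner $A_T$ achieves $\mathbb ER_T\ge P(T)$ on every member of $\mathcal S$.

The learners for different horizons may be unrelated. The next lemma merges them.

**Lemma 2.** *Given learners $(A_T)_{T\ge1}$, there is a deterministic learner $B$ with the following property on every sequence. Let $I$ be a window of length $T\ge2$. Suppose that $A_T$, started afresh at the beginning of $I$, makes $D$ consecutive accurate predictions in $I$ with probability at least $1/T$. Then $I$ contains a window of length $D$ on which $B$ makes at most $20\ln T$ errors.*

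*Proof.* The expert $(T,r,\omega)$ runs $A_T$ with seed $\omega$ and restarts it in every round congruent to $r$ modulo $T$. Define a probability measure $\pi$ on experts by drawing $T$ with probability $1/(T(T+1))$, then $r$ uniformly, and then the seed.

The learner $B$ keeps a measure $w$ on experts, initially $\pi$. It predicts the least $w$-median of their predictions. After each of its errors, and only then, it updates

$$w\leftarrow\tfrac32\,w|_{\text{experts accurate in this round}}+\tfrac14\,\pi.$$

When the median errs, experts carrying at least half the weight err too. So the total mass of $w$ never exceeds $1$. Also, $w\ge\pi/4$ at all times.

There are at most $T$ positions for a run of length $D\ge1$ in $I$. For one of them, say $H$, the restarted $A_T$ is accurate throughout $H$ with probability at least $T^{-2}$. The set $Z$ of experts that are accurate throughout $H$ therefore has $\pi(Z)\ge1/(2T^5)$.

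Each error of $B$ in $H$ multiplies $w(Z)$ by at least $3/2$. If there are $k$ such errors, then $(3/2)^k\le8T^5\le T^8$, so $k\le20\ln T$. ∎

**Theorem 3.** *Let $P$ be a profile.*

*(a) If a time-invariant class $\mathcal S$ is learnable with permanence $P$, then a single deterministic learner achieves, at the same accuracy and uniformly over $\mathcal S$,*

$$E_n=\begin{cases}o(n)&\text{if (1) holds},\\ O(\Psi_P(n))&\text{if $P$ is regular},\\ O(\log^3n)&\text{if $P(T)=cT$ with $c>1/3$}.\end{cases}$$

*(b) Let $\epsilon<1/2$. If (1) fails and $\eta>0$, there is a time-invariant class of binary sequences on which the constant prediction $0$ has permanence $P$, but every learner has*

$$\sup_{\mathcal S}\mathbb EE_n\ge(1-\eta)\,n/2\quad\text{for all }n.$$

*If $P$ is regular, there is such a class with lower bound $\Psi_P(n)/8$ instead.*

*Proof.* (a) Choose $A_T$ arbitrarily for the finitely many horizons not covered by Def. 3. For large $T$, put $D=\lfloor P(T)\rfloor$. If $D\ge1$, then

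$$D\le\mathbb ER_T\le D-1+T\Pr(R_T\ge D),$$

so $\Pr(R_T\ge D)\ge1/T$. This is trivially true for $D=0$ as well. By time invariance, it holds wherever $A_T$ is started. By Lem. 2, the error set of $B$ is $P$-porous, with constants that do not depend on the sequence. Now apply Thms. 1 and 2.

(b) Take $V$ from Lem. 1. Let $\mathcal S$ consist of all shifts of binary sequences that vanish outside $V$, with a constant input. The prediction $0$ achieves $R_T\ge P(T)$ for all large $T$. If the entries on $V$ are independent fair bits, any learner errs at each of them with probability at least $1/2$. ∎

**Corollary 1.** *Let $\mathcal S$ be time-invariant with outcomes in $[0,1]$. Suppose that, for each $\epsilon>0$, it is learnable with some permanence satisfying (1). Then a deterministic learner achieves $\frac1n\sum_{t\le n}|\hat y_t-y_t|\to0$ uniformly over $\mathcal S$.*

*Proof.* Let $B_k$ be the learner of Thm. 3 for $\epsilon=1/k$, with its predictions clipped to $[0,1]$. Choose $n_k\ge kn_{k-1}$ so that its cumulative loss is at most $2n/k$ for all $n\ge n_k$. On $(n_k,n_{k+1}]$, follow $B_k$, simulated from round one. For $n$ in this range, the cumulative loss is at most $n_{k-1}+2n_k/(k-1)+2n/k=O(n/k)$. ∎

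#### 3.2.1 Prediction of stationary processes

The series test does not depend on taking a worst case over a class. It also applies to a single random process, even if long runs are available only with a small fixed probability. Here learners are jointly measurable in their seed and data, and the seed is independent of the process.

**Theorem 4.** *Let $(x_t,y_t)$ be stationary and ergodic, and let $P$ satisfy (1). Suppose that learners $A_T$ achieve $\Pr(R_T\ge P(T))\ge p>0$ for all large $T$. Then the learner $B$ of Lem. 2 satisfies $E_n/n\to0$ almost surely.*

*Conversely, suppose that (1) fails, $\epsilon<1/2$ and $\eta>0$. Then there is a stationary ergodic binary process on which the prediction $0$ achieves $R_T\ge P(T)$ for all large $T$, while every learner has $\liminf_n E_n/n\ge(1-\eta)/2$ almost surely.*

### 3.3 Online regression with arbitrary inputs

For comparison, let $\mathcal S$ consist of all sequences $(x_t,f(x_t))$, with $f$ in a class $\mathcal F$ and arbitrary inputs. An adversary can now omit the easy rounds, so far less permanence suffices. The proof adapts Littlestone's argument [2].

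**Proposition 1.** *Suppose that, for a single $T$, some learner achieves $\mathbb ER_T\ge D>\log_2T+1$ on all these sequences. Then a deterministic learner makes $O(m\log(2m))$ errors in total, where $m=T/D$.*

*Proof.* Consider complete binary trees whose nodes carry inputs, whose sibling edges carry outcomes more than $2\epsilon$ apart, and whose branches are each interpolated by a member of $\mathcal F$. Let $d$ be the supremum of their depths.

For $1\le k\le\min(d,T)$, follow a uniformly random branch of depth $k$, presenting each example $\lceil T/k\rceil$ times. Each first presentation is an error with conditional probability at least $1/2$. The longest run of accurate first presentations therefore has mean at most

$$\sum_{r\ge1}\min(1,k2^{-r})\le\log_2k+1.$$

Taking $k=T$ would contradict the hypothesis, so $d<T$. If $d\ge1$, taking $k=d$ gives $D\le\lceil T/d\rceil(\log_2d+2)$. Hence $d=O(m\log(2m))$.

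The deterministic learner keeps the subclass consistent with the data. At the current input, the outcomes that would leave the maximal tree depth of this subclass unchanged lie within $2\epsilon$ of one another, since otherwise there would be a deeper tree. The learner predicts the midpoint of their range, or $0$ if there are none. Each error lowers the depth, so there are at most $d$ errors. ∎

The threshold is sharp up to an additive constant. On the class of all binary functions on an infinite set, with $\epsilon<1/2$, coin tossing achieves $\mathbb ER_T=\log_2T-O(1)$ [15]. Yet every learner makes at least $n/2$ expected errors in the worst case.

## 4 Permanence in Learning-Based Control

Consider first the error dynamics of [1], driven by an exogenous uncertainty:

$$e_{t+1}=Me_t+(y_t-\hat y_t)v,\qquad e_1=0.$$

Here $M$ is a known stable matrix and $v\ne0$ is a known vector. The sequence $(x_t,y_t)$ belongs to a time-invariant class with outcomes in $[0,1]$. The controller observes $x_t$ and $e_t$ and chooses $\hat y_t$.

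**Corollary 2.** *Suppose that for every $\epsilon>0$ there is a profile $P$ satisfying (1) with the following property. For each large $T$, some controller makes the longest run of $\|e_t\|\le\epsilon$ in $[1,T]$ have mean at least $P(T)$ on every member of the class. Then a deterministic controller achieves $\frac1n\sum_{t\le n}\|e_t\|\to0$ uniformly over the class.*

*Proof.* Given the past, $e_{t+1}$ and $y_t$ determine each other, so controllers and learners are interchangeable. If $\|e_t\|$ and $\|e_{t+1}\|$ are both at most $\epsilon$, then $|y_t-\hat y_t|\le(1+\|M\|)\epsilon/\|v\|$. Thus Cor. 1 applies, with profiles $\max(P-1,0)$. Finally,

$$\sum_{t\le n}\|e_t\|\le\|v\|\Bigl(\sum_{i\ge0}\|M^i\|\Bigr)\sum_{t<n}|y_t-\hat y_t|.\qquad∎$$

### 4.1 Example – tracking a ramp with state-dependent uncertainty

When the uncertainty depends on the state, a controller can no longer simulate its alternatives, and the conversion fails. Consider

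$$x_{t+1}=f(x_t)+u_t,\qquad\xi_t=8t,$$

where $\xi_t$ is the reference. The unknown $f$ lies in a class $\mathcal F$ invariant under $f\mapsto f(\cdot+8)$, which makes the tracking problem time-invariant. An error is now a round with $|x_t-\xi_t|>\epsilon$, where $\epsilon<1/2$. Permanence is defined as in Def. 3, uniformly over $f$ and the initial state $x_0$.

**Theorem 5.** *If a permanence with $\limsup_TP(T)/T=1$ is attainable, then some controller achieves $\mathbb EE_n=o(n)$ uniformly. For every $c<1$, however, there is a class of $\frac12$-Lipschitz functions $\mathbb R\to[0,1]$ on which permanence $cT$ is attainable, while every controller has worst-case $\mathbb EE_n=\Omega(n)$.*

*Proof.* For the first claim, choose increasing horizons $T_k$ with $P(T_k)\ge(1-1/k)T_k$. Run the controller for $T_k$ repeatedly, until the elapsed time exceeds $kT_{k+1}$, and then pass to $k+1$. The expected error fraction of successive blocks tends to zero, and the unfinished block at time $n$ has length $o(n)$.

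For the second claim, fix an integer $k>1/(1-c)$. For each $\beta\in\{0,1\}^{\mathbb Z}$, define

$$f=\beta_i\ \text{ on }[8i-1,8i+1],\qquad f=\sum_{r=1}^k2^{-r}\beta_{i+r}\ \text{ on }[8i+3,8i+5],$$

and interpolate linearly in between.

Put $q=\lceil T/k\rceil$. The controls $u_t=8kt+4$, for $0\le t<q$, visit plateaus of the second kind. They reveal $\beta_1,\dots,\beta_T$ by time $q+1$. Next use $u_q=\xi_{q+1}$, and then $u_t=\xi_{t+1}-\beta_t$. This gives $x_t=\xi_t$ for $q+2\le t\le T$, a run of length at least $cT$ when $T$ is large.

For the lower bound, let $x_0=0$ and let the bits be independent and fair. Once $u_t$ is chosen, tell the controller $\beta_t$ if $x_t$ is accurate. Otherwise tell it $\beta_i,\dots,\beta_{i+k}$, where $x_t\in[8i,8i+8)$. This information determines $f(x_t)$, and the bits not yet told remain fair.

Call $t\in\{0,\dots,n-1\}$ *fresh* if $x_t$ is accurate and $\beta_t$ was not told earlier. At most $(k+2)E_n$ of these times are not fresh. Each fresh time is followed by an error with conditional probability at least $1/2$. So $2\,\mathbb EE_n\ge n-(k+2)\mathbb EE_n$, which gives $\mathbb EE_n\ge n/(k+4)$. ∎

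## 5 Conclusions

We have determined when the passage from no-regret to increasing permanence can be reversed. For time series and exogenous disturbances, runs occupying a vanishing fraction of the horizon are enough, provided that (1) holds. For regular profiles, the resulting number of prediction errors is that of an explicit Cantor set. With state-dependent uncertainty, no fixed fraction below one is enough. In that setting permanence is a strictly easier objective, as [1] suggested.

The learner $B$ aggregates infinitely many experts, and its predictions need not come from a prescribed parametric model. We make no claim about its computational cost. We also leave open the optimal power of the logarithm for $P(T)=cT$ with $c>1/3$, and the exact rate at $c=1/3$, where Thm. 3 gives $n^{o(1)}$.

## 6 Supplementary material

### 6.1 Derivation of Thm. 2

**Properties of $G$ and $\Psi$.** Let $P$ be regular and write $\Psi=\Psi_P$. Concavity and $0\le P(u)\le\gamma u$ make $P$ a $\gamma$-Lipschitz function. So $g\mapsto g-P(u+2g)$ increases with slope at least $1-2\gamma$. It follows that $G(u)$ exists and is unique, and that

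$$g-G(u)\ \text{ has the same sign as }\ g-P(u+2g).\tag{2}$$

The region under the graph of $G$ is thus the convex set $\{(u,g):u\ge0,\ 0\le g\le P(u+2g)\}$. Hence $G$ is concave and nondecreasing, and

$$P(u)\le G(u)\le\lambda u,\qquad\lambda=\gamma/(1-2\gamma)<1.$$

Put $b(u)=(u-G(u))/2$. This function is convex, strictly increasing and $\frac12$-Lipschitz, with $(1-\lambda)u/2\le b(u)\le u/2$. The lengths of Def. 1 are determined by $b(\ell_{j+1})=\ell_j$. They satisfy

$$2\le\ell_{j+1}/\ell_j\le2/(1-\lambda),\qquad\ell_{j+2}-\ell_{j+1}\ge2(\ell_{j+1}-\ell_j).\tag{3}$$

By (3), the successive slopes of $\Psi$ do not increase, so $\Psi$ is concave.

If $u=\theta\ell_j+(1-\theta)\ell_{j+1}$ with $j\ge1$ and $\theta\in[0,1]$, convexity gives $b(u)\le\theta\ell_{j-1}+(1-\theta)\ell_j$. Therefore

$$2\Psi(b(u))\le\Psi(u)\qquad(u\ge\ell_1).\tag{4}$$

Finally, for some $\delta>0$ and all large $u$,

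$$\Psi(u)G(u)\ge u^{1+\delta}.\tag{5}$$

To see this, note that $G(u)/u$ decreases to a limit. If the limit is positive, (5) holds because (3) bounds $\Psi$ below by a positive power of $u$. If the limit is zero, then $\ell_{j+1}/\ell_j\to2$. In that case $\Psi(u)=u^{1-o(1)}$, while $G(u)\ge\sqrt u$.

**Windows away from the origin.** Call a window $J$ *remote* if all its elements exceed $|J|$. Subwindows of remote windows are remote. Let

$$\mu(u)=1-\frac1{\ln(u+e^2)}\in[\tfrac12,1).$$

Its derivative is positive and decreasing, so for large $\ell$,

$$\mu(\ell-s)\le\mu(\ell)-\frac{s}{2\ell\ln^2\ell}\qquad(0\le s\le\ell).\tag{6}$$

We show by induction on $\ell$ that every remote window $J$ of length $\ell$ satisfies

$$|U\cap J|\le C\mu(\ell)\Psi(\ell).\tag{7}$$

The inductive step will hold for all $C\ge1$ and $\ell\ge\ell^*$, where $\ell^*$ depends only on $P$, $K$ and $T_0$. Taking $C=2\ell^*$ covers the smaller lengths.

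Put

$$g=G(\ell),\qquad\sigma=g/\ln^3\ell,\qquad h=\lfloor g-\sigma\rfloor.$$

Then $0\le h\le\ell$ for large $\ell$, and $\sigma\to\infty$. Extend $J$ by $h$ rounds on each side. Since $J$ is remote, the result is a window, of length $\ell+2h\le3\ell$. Let $H$ be a quiet window in it, so that $|U\cap H|\le K\ln(3\ell)$.

Since $g=P(\ell+2g)$ and $P$ is $\frac13$-Lipschitz,

$$|H|\ge g-\tfrac23(g-h)-1.$$

As $\sigma\le g-h<\sigma+1$, for large $\ell$ we obtain both $|H|\ge h+\sigma/4$ and $|H|\ge g-\sigma$.

*Case 1: $H\not\subset J$.* The window $H$ extends beyond an end of $J$, by at most $h$ rounds. It therefore covers at least $\sigma/4$ rounds at that end of $J$. So $J\setminus H$ is a single window of length at most $\ell-\sigma/4$. By induction and (6),

$$|U\cap(J\setminus H)|\le C\Psi(\ell)\Bigl(\mu(\ell)-\frac{\sigma}{8\ell\ln^2\ell}\Bigr).\tag{8}$$

*Case 2: $H\subset J$.* Now $J\setminus H$ consists of two windows, whose lengths satisfy

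$$a_1+a_2\le\ell-g+\sigma=2b(\ell)+\sigma\le\ell-g/2.$$

Concavity of $\Psi$, together with $\Psi(0)=0$ and (4), gives

$$\Psi(a_1)+\Psi(a_2)\le2\Psi\bigl(b(\ell)+\sigma/2\bigr)\le\Bigl(1+\frac{\sigma}{(1-\lambda)\ell}\Bigr)\Psi(\ell).$$

By (6), each $\mu(a_i)$ is at most $\mu(\ell)-\sigma\ln\ell/(4\ell)$. The induction hypothesis now yields

$$|U\cap(J\setminus H)|\le C\Psi(\ell)\Bigl(\mu(\ell)-\frac{\sigma\ln\ell}{4\ell}+\frac{\sigma}{(1-\lambda)\ell}\Bigr).$$

For large $\ell$, this again implies (8).

In both cases, adding the points in $H$ gives

$$|U\cap J|\le C\mu(\ell)\Psi(\ell)-C\,\frac{\Psi(\ell)G(\ell)}{8\ell\ln^5\ell}+K\ln(3\ell).$$

By (5), the last two terms have a negative sum for large $\ell$. This proves (7).

**Initial windows.** The windows $(2^i,2^{i+1}]$ are remote. Hence

$$|U\cap[1,n]|\le1+C\sum_{2^i<n}\Psi(2^i).$$

By (3), each interval $[\ell_j,\ell_{j+1})$ contains a bounded number of powers of two. Since $\Psi(\ell_j)=2^j$, the sum is $O(\Psi(n))$.

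**The case $P(T)=cT$ with $c>1/3$.** Fix $0<\eta<\min(1,3c-1)$. Extend a remote window $J$ of large length $\ell$ by $\ell$ rounds on each side. The resulting quiet window has length at least $(1+\eta)\ell$, so it is not contained in $J$. As in Case 1, it covers at least $\eta\ell$ rounds at one end of $J$.

Remove those rounds and repeat. After $O(\log\ell)$ steps, each discarding $O(\log\ell)$ points of $U$, a window of bounded length remains. Thus $|U\cap J|=O(\log^2\ell)$. Summing over the windows $(2^i,2^{i+1}]$ gives $O(\log^3n)$. ∎

### 6.2 Derivation of Lem. 1

Given an integer $L_0\ge1$ and a nondecreasing, unbounded sequence of positive integers $g_j$, define

$$L_{j+1}=2L_j+g_j,\qquad V_0=\{1,\dots,L_0\},\qquad V_{j+1}=V_j\cup(V_j+L_j+g_j),$$

and let $V=\bigcup_jV_j$. For each $j$, the set $V$ is a succession of translates of $V_j$, separated by gaps of length at least $g_j$.

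Take a window of length $T$, and let $D$ be the length of its longest subwindow avoiding $V$. Let $j$ be least with $g_j>D$. The window contains no entire gap between translates of $V_j$, so it meets the span of at most one translate. Hence $T\le L_j+2D$. If $T>L_0+2g_0$, then $j\ge1$, and we have

$$g_{j-1}\le D<g_j,\qquad T\le L_j+2D.\tag{9}$$

**(a)** Replacing $P(T)$ by $P(T)+\sqrt T$, we may assume that $P$ is unbounded. Convergence of the series and monotonicity imply $P(T)=o(T)$.

Choose $g_j=\lceil P(9L_j)\rceil$, with $L_0$ so large that $g_j\le L_j$ for all $j$. Then (9) gives $T\le3L_j\le9L_{j-1}$, and so $P(T)\le g_{j-1}\le D$.

Each gap introduced at level $j$ has length $g_j$ and is preceded by its own translate of $V_j$. At most $n/L_j$ such gaps meet $[1,n]$. Since the ranges $[9L_j,18L_j)$ are disjoint,

$$1-\frac{|V\cap[1,n]|}n\le\sum_j\frac{g_j}{L_j}=O\Bigl(\sum_{T\ge9L_0}\frac{P(T)}{T^2}\Bigr).$$

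This is at most $\eta$ when $L_0$ is large.

**(b)** With $b$ as in Sec. 6.1, choose $L_0=1$ and $L_{j+1}=\lceil b^{-1}(L_j)\rceil$. The gaps $g_j=\lceil G(b^{-1}(L_j))\rceil$ are nondecreasing and unbounded.

The inequality $b(L_j)\ge L_{j-1}$ says that $g_{j-1}\ge G(L_j)$. So (9) gives $D\ge G(L_j)$, and (2) yields

$$D\ge P(L_j+2D)\ge P(T).$$

Put $r_j=L_j/\ell_j\ge1$. Since $b^{-1}$ is concave and vanishes at zero, $L_{j+1}\le r_j\ell_{j+1}+1$. Hence $r_{j+1}\le r_j+2^{-j-1}$, and $L_j\le2\ell_j$ for all $j$.

For $n\ge2$, choose $j$ with $\ell_j\le n/2<\ell_{j+1}$. Then

$$|V\cap[1,n]|\ge2^j\ge\Psi_P(n/2)/2\ge\Psi_P(n)/4.$$

The case $n=1$ is immediate. ∎

### 6.3 Derivation of Thm. 4

We pass to a stationary error set by Furstenberg's correspondence argument [16], and then use the counting behind Kac's recurrence lemma [17]. Write $D_T=\lfloor P(T)\rfloor$.

**A stationary error set.** Let $z_{t,T}=1$ if, given the data, $A_T$ started in round $t$ has probability at least $1/T$ of a run of length $D_T$ in $[t,t+T)$. Otherwise let $z_{t,T}=0$. The process $z_t=(z_{t,T})_T$ takes values in a compact metric space. It is stationary and ergodic, with some law $\nu$. For large $T$,

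$$\Pr(z_{1,T}=1)\ge p-1/T\ge p/2.$$

Let $\chi_t$ indicate an error of $B$ in round $t$. By Lem. 2, the pair $(\chi,z)$ has the following closed, shift-invariant property:

$(*)$ Whenever $T\ge2$ and $z_{t,T}=1$, the interval $[t,t+T)$ contains an interval of length $D_T$ on which $\chi$ has at most $20\ln T$ ones.

Almost surely, the empirical measures of the shifts of $z$ converge to $\nu$. Fix such a realisation, and suppose that $\limsup E_n/n>0$. A subsequential limit of the empirical measures of $(\chi,z)$ is then an invariant measure that satisfies $(*)$, has $z$-marginal $\nu$, and gives $\{\chi_1=1\}$ positive probability.

Because $\nu$ is ergodic, almost every ergodic component has $z$-marginal $\nu$. So some ergodic component has all three properties. Extend it to two-sided time. Probabilities below refer to this measure, and we put $U=\{t:\chi_t=1\}$.

**Removing the exceptions.** Let $\mathcal T$ be the set of powers of two $T\ge T_1$ with $D_T\ge\sqrt T$. By (1) and monotonicity, for every choice of $T_1$,

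$$\sum_{T\in\mathcal T}D_T/T=\infty.\tag{10}$$

For each $T\in\mathcal T$, mark the points of $U$ that lie in some interval of length $D_T$ containing at most $20\ln T$ points of $U$. Any finite union of intervals has a subcover of multiplicity at most two. So the points marked for a given $T$ have density at most $40\ln T/\sqrt T$.

These bounds are summable over powers of two. For large $T_1$, the unmarked points therefore form a stationary ergodic set $U'$ of positive density.

For $T\in\mathcal T$, property $(*)$ shows that $[1,T]$ contains $D_T$ consecutive integers outside $U'$ with probability at least $p/2$. By ergodicity, $[1,T]$ meets $U'$ with probability tending to one. So both events occur together with probability at least $p/4$, for all $T$ in a cofinite subset $\mathcal T'$ of $\mathcal T$.

**Counting gaps.** For $D\ge1$, put

$$q_D=\Pr(U'\cap[1,D]=\emptyset)-\Pr(U'\cap[1,D+1]=\emptyset).$$

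Then $\sum_Dq_D\le1$. By stationarity, $q_D$ is the probability that a given integer lies in $U'$ and the next $D$ integers do not. The same holds with the preceding $D$ integers in place of the next.

Let $T\in\mathcal T'$ and $D\le D_T$. When both events above occur, some point of $U'\cap[1,T]$ is followed or preceded by $D$ integers outside $U'$. A union bound gives $2Tq_D\ge p/4$.

A sum of reciprocals of distinct powers of two is at most twice its largest term. Therefore

$$\sum_{T\in\mathcal T'}\frac{D_T}T=\sum_{D\ge1}\ \sum_{T\in\mathcal T':\,D_T\ge D}\frac1T\le\sum_{D\ge1}\frac{16q_D}p\le\frac{16}p.$$

This contradicts (10), and proves that $E_n/n\to0$ almost surely.

**Sharpness.** Take $V$ from Lem. 1(a). A limit of the empirical measures of the shifts of its indicator has an ergodic component in which ones have density at least $1-\eta$. The gap property of Lem. 1 is closed and shift-invariant, so this component can be chosen to satisfy it as well.

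Multiply the resulting process, coordinate by coordinate, by independent fair bits. The new process is ergodic, since it is a factor of the product of an ergodic system with a Bernoulli shift. The prediction $0$ achieves $R_T\ge P(T)$ for all large $T$.

Even a learner that is told the positions of the fair bits errs at each of them with conditional probability at least $1/2$. The strong law for bounded martingale differences gives $\liminf_nE_n/n\ge(1-\eta)/2$ almost surely. ∎
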